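# Euclidean Realization of Multiparameter Hierarchical Clusterings

Claude

*Autonomous unpublished manuscript*

**Summary.** Every dendrogram is the single linkage dendrogram of a set of points on a line. We ask what becomes of this fact for the two parameter method of Carlsson and Mémoli [8], whose input is a finite metric space together with a real valued filter. Can the points be placed in Euclidean space so that the output changes only by a small factor in the scale parameter? We show that for $n$ points the best factor is, in the worst case, of order exactly $\sqrt{\log n}$. This improves on the bound $\log n$ given by Bourgain's embedding theorem. We obtain the sharp order in every $\ell_p$ with $1<p<\infty$, and a constant factor in a normed space of polylogarithmic dimension. Both gains disappear when a second filter is added.

**Key words:** Hierarchical clustering, single linkage, persistent structures, metric embeddings.

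## 1 Introduction

Data often arrive as a table of distances, while many tools for storing and analyzing data expect vectors. The price of converting one into the other is known. Bourgain [4] proved that every metric space with $n$ points embeds in Euclidean space with distortion $O(\log n)$, and Linial, London and Rabinovich [17] showed that expanders require this much. If only the single linkage dendrogram has to survive, there is no price at all, since a subset of the line reproduces it exactly. See Heitzig [11] for related representations of cluster trees on the line.

In [8], Carlsson and Mémoli make single linkage sensitive to density by equipping the data with a *filter* $f$. Their functor $\mathcal C^*$ returns a *persistent structure*, which records the single linkage clusters of all sublevel sets of $f$ at all scales. They motivate it by densities on Euclidean space, but they define it, characterize it and prove its stability for arbitrary finite metric spaces. It is natural to ask whether this generality produces new outputs. How far can the persistent structure of a filtered metric space be from that of a filtered Euclidean point cloud?

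Later work has examined the algebraic complexity of these outputs [3, 5] and ways of summarizing them [7]. In particular, Brodzki, Burfitt and Pirashvili [5] describe the modules which arise as zero dimensional homology of filtered complexes. On the geometric side, Sheehy [21] and Narayanan, Silwal, Indyk and Zamir [20] study how random projections affect persistence and single linkage, for data which are already Euclidean. Spaces with bounded doubling constant embed with distortion $O(\sqrt{\log n})$, by a theorem of Gupta, Krauthgamer and Lee [10]. For general filtered spaces we know of no earlier upper bound better than Bourgain's, and of no earlier lower bound.

In this paper we prove a *realization theorem* (Theorem 1) and a matching *lower bound* (Theorem 2). For $n$ points, a filter with $m$ values and fixed $1<p<\infty$, the worst case distortion in $\ell_p$ is of order
$$\min(m,\log n)^{1/\max(p,2)}.$$
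The lower bound persists when the filter comes from a density estimate. We also show that with two filters the problem is as hard as embedding the metric itself (Theorem 3). Thus clustering with one, two and three parameters has Euclidean distortion of order $1$, $\sqrt{\log n}$ and $\log n$, respectively.

The upper bound rests on the fact that, at a fixed scale, the clusters of the sublevel sets form a tree whose branches are far apart. We map different branches to orthogonal unit vectors, with a Lipschitz constant that depends only doubly logarithmically on the local volume growth. This dependence is weak enough for all scales to be combined without further loss.

Several ingredients have precedents. Cutting a tree where its mass halves is a form of the heavy path decomposition [22]. Our stable choice of a level in the tree adapts the binary prefix idea used for the interior point problem in differential privacy [6], and we localize with exponential weights as in [19]. Contracting very short distances is a standard device, see [18]. Charging each scale to the growth of balls is the principle of measured descent [13]. The general gluing theorem of Arora, Lee and Naor [1] loses a factor $\log\log n$, which Chang, Naor and Ren [9] removed for metrics of negative type; our argument uses neither result.

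The lower bound uses the Laakso graphs [14, 15] and the usual convexity argument for them [10, 16]. The additional difficulty is that a map which preserves clusters need not have a small Lipschitz constant. We design the filter so as to force this.

## 2 Notation and Terminology

A *filtered metric space* is a triple $(X,d,f)$, where $(X,d)$ is a finite metric space and $f:X\to\mathbb R$. We assume $n=|X|\ge2$ and write $X_\sigma=\{x: f(x)\le\sigma\}$. An *$\varepsilon$-chain* is a sequence of points with consecutive distances at most $\varepsilon$. For $x,y\in X_\sigma$, let $u_\sigma(x,y)$ be the least $\varepsilon$ such that an $\varepsilon$-chain in $X_\sigma$ joins $x$ to $y$. This is the largest ultrametric on $X_\sigma$ bounded above by $d$. The persistent structure that $\mathcal C^*$ assigns to $X$ is
$$Q^*_X(x,y)=\{(\varepsilon,\sigma):\ x,y\in X_\sigma,\ u_\sigma(x,y)\le\varepsilon\}.$$
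For a map $\phi$ from $X$ to a normed space, $u^\phi_\sigma$ is defined like $u_\sigma$, with $\|\phi(x)-\phi(y)\|$ in place of $d(x,y)$.

For a pseudometric $\rho$, $B_\rho(z,r)$ is the closed ball. The least distance between points of two sets is $\rho(A,A')$, which is infinite if either set is empty. We write $\mathrm{sep}(X)$ for the least distance between distinct points, $t_+=\max(t,0)$, and $\log=\log_2$. For $1\le p<\infty$ we put $q=\max(p,2)$.

## 3 Two Parameter Clustering in $\ell_p$: a Realization Theorem

**Definition 1 (Realizations).** *A map $\phi$ from $X$ to a normed space is a* realization with distortion $D$ *if*
$$u_\sigma\le u^\phi_\sigma\le D\,u_\sigma\quad\text{on }X_\sigma\times X_\sigma,\text{ for every }\sigma .$$
*We denote by $r_p(X)$ the infimum of such $D$ over maps into $\ell_p$.*

Thus the points and the filter are kept, and each set $Q^*_X(x,y)$ moves by at most a factor $D$ along the scale axis. A bi-Lipschitz embedding with distortion $D$ is, after rescaling, a realization with distortion $D$. Composing a realization with such an embedding multiplies its distortion by at most $D$.

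*Example 1.* Let $f$ be constant, equal to $\sigma$. List the points as $x_1,\dots,x_n$ so that every cluster is an interval, and place them on a line with gaps $u_\sigma(x_i,x_{i+1})$. This is a realization with distortion $1$.

*Example 2.* Take three points $x_1,x_2,x_3$ at mutual distance $2$ with $f=0$, and a point $o$ at distance $1$ from each of them with $f=1$. In a Euclidean realization with distortion $D<2$, the images of the $x_i$ are at least $2$ apart, so each lies within $D$ of $\phi(o)$. From
$$\sum_{i<j}\|\phi(x_i)-\phi(x_j)\|^2\le3\sum_i\|\phi(x_i)-\phi(o)\|^2$$
we get $D\ge2/\sqrt3$. Exact realization therefore fails already for four points.

**Theorem 1.** *There is an absolute constant $C$ such that, for every filtered metric space $X$ with $n$ points and $m$ filter values, and every $1\le p<\infty$,*
$$r_p(X)\le C\min(m,\log n)^{1/q}.$$

We prepare the proof with four lemmas. Let
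$$b(x,y)=u_{\max(f(x),f(y))}(x,y)$$
be the scale at which $x$ and $y$ merge in the first sublevel set containing both.

**Lemma 1.** *If $b(x,y)\le\|\phi(x)-\phi(y)\|\le D\,d(x,y)$ for all $x,y$, then $\phi$ is a realization with distortion $D$.*

*Proof.* The second inequality gives $u^\phi_\sigma\le Du_\sigma$. For $x,y\in X_\sigma$ we have $u_\sigma(x,y)\le b(x,y)\le\|\phi(x)-\phi(y)\|$. Since $u_\sigma$ is an ultrametric, $u_\sigma\le u^\phi_\sigma$. ∎

The next definition isolates what we need from the cluster tree at a fixed scale.

**Definition 2 (Separated Forests).** *Let $\rho$ be a pseudometric on $X$, and for each $x$ let $T(x)\subseteq X$ be a set containing $x$. Call $x,y$* unrelated *if $x\notin T(y)$ and $y\notin T(x)$. We say that $T$ is a* separated forest *if*

1. *$y\in T(x)$ implies $T(y)\subseteq T(x)$;*
2. *$\rho(T(x),T(y))>6$ whenever $x,y$ are unrelated.*

In particular, two of the sets $T(x)$ are either nested or more than $6$ apart.

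**Lemma 2.** *Let $T$ be a separated forest and $\nu$ a probability measure on $X$ with full support. Put $L(z)=1-\log\nu(B_\rho(z,1))$. There are a finite set $\mathcal I$ and a map $W:X\to[0,1]^{\mathcal I}$ with the following properties.*

*(a) If $x,y$ are unrelated, then $W(x)$ and $W(y)$ have disjoint supports.*

*(b) Every $W(z)$ has a coordinate which is at least $1/4$.*

*(c) If $\rho(z,z')\le1$, then $\|W(z)-W(z')\|_\infty\le2\rho(z,z')$, and each of $W(z)$, $W(z')$ has at most $3\log(2L(z))$ nonzero coordinates.*

*Proof.* **(1)** We first construct $W$. Put
$$\omega(v)=\nu\{z:\rho(z,T(v))\le3\},\qquad A_k=\{v:\omega(v)\le2^{1-k}\}\quad(k\ge1).$$
Then $X=A_1\supseteq A_2\supseteq\cdots$, and $A_k$ is empty for large $k$. If $v\in A_k$, then $T(v)\subseteq A_k$. Call the maximal sets among the $T(v)$, $v\in A_k$, the *blocks* of $A_k$. They cover $A_k$ and are more than $6$ apart.

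Let $F_z(k)=\min(1,\rho(z,A_k))$. This is $1$-Lipschitz in $z$, and is nondecreasing in $k$ from $0$ to $1$. Hence $\pi_z(\{k\})=F_z(k+1)-F_z(k)$ defines a finitely supported probability measure on the positive integers. For every interval $I$, the function $z\mapsto\pi_z(I)$ is $2$-Lipschitz.

Let $h(k)$ be the largest power of $2$ dividing $k$, and let $I_k=\{i:|i-k|<h(k)\}$. Define the $2$-Lipschitz functions
$$w_k(z)=\min\Big\{\pi_z([1,k]),\ \pi_z([k,\infty)),\ \pi_z(I_k)-\tfrac14\Big\}_+ .$$
The first two entries equal $F_z(k+1)$ and $1-F_z(k)$. Therefore
$$w_k(z)>0\quad\Longrightarrow\quad z\notin A_{k+1}\ \text{ and }\ \rho(z,A_k)<1.\tag{1}$$
Let $\mathcal I$ consist of the pairs $(k,K)$ with $K$ a block of $A_k$. Set $W_{k,K}(z)=w_k(z)$ if $\rho(z,K)<1$, and $W_{k,K}(z)=0$ otherwise. By (1), each positive $w_k(z)$ appears in exactly one coordinate.

**(2)** To prove (a), suppose that $x,y$ are unrelated and that $W_{k,K}$ is positive at both. Write $K=T(v)$ with $v\in A_k$. Each of $T(x),T(y)$ is within distance $1$ of $K$, and so is nested with $K$. As $T(x)$ and $T(y)$ are disjoint, both are contained in $K$. Their $3$-neighborhoods are disjoint, so
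$$\omega(x)+\omega(y)\le\omega(v)\le2^{1-k}.$$
But (1) gives $\omega(x)>2^{-k}$ and $\omega(y)>2^{-k}$, a contradiction.

**(3)** To prove (b), let $J$ be the set of $k$ for which both $\pi_z([1,k])$ and $\pi_z([k,\infty))$ are at least $1/4$. It is a finite interval containing a median of $\pi_z$. The mass on either side of $J$ is less than $1/4$, so $\pi_z(J)>1/2$.

Choose $k\in J$ with $h(k)$ maximal. The numbers $k\pm h(k)$ are multiples of $2h(k)$, so they are not in $J$. Hence $J\subseteq I_k$, and $w_k(z)\ge1/4$.

**(4)** To prove (c), let $\rho(z,z')\le1$. At most one block of $A_k$ lies within distance $1$ of $\{z,z'\}$. By (1), its coordinate equals $w_k$ at both points, and the coordinates of the other blocks vanish at both. This gives the Lipschitz bound.

If $w_k$ is positive at $z$ or at $z'$, then some $v\in A_k$ has $\rho(z,v)<2$. It follows that $\nu(B_\rho(z,1))\le\omega(v)\le2^{1-k}$, that is, $k\le L(z)$. For such $k$, $h(k)$ takes at most $\log(2L(z))$ values. The intervals $I_k$ with a given value of $h(k)$ are disjoint, so at most three of them have probability greater than $1/4$. This gives the bound on the supports. ∎

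We now average over measures $\nu$ concentrated near the various points of $X$.

**Lemma 3.** *Let $T$ be a separated forest and $1\le p<\infty$. There is a map $\Psi$ from $X$ to the unit sphere of $\ell_p$ which sends unrelated points to disjointly supported vectors and satisfies, for all $z,z'$,*
$$\|\Psi(z)-\Psi(z')\|_p\le103\,\rho(z,z')\,\big(\log(2+12G(z))\big)^{1/p},$$
*where*
$$G(z)=1+\ln\frac{\sum_{v\in X}e^{-\rho(z,v)/2}}{|B_\rho(z,1)|}.$$

*Proof.* Let $Z(z)=\sum_ve^{-\rho(z,v)}$ and $\mu_z(v)=e^{-\rho(z,v)}/Z(z)$. The triangle inequality gives
$$e^{-2\rho(z,z')}\mu_z\le\mu_{z'}\le e^{2\rho(z,z')}\mu_z.\tag{2}$$
Apply Lemma 2 with $\nu=\mu_v$ to obtain $W^v$ and $L_v$. Put $\Phi_v(z)=W^v(z)/\|W^v(z)\|_p$ and
$$\Psi(z)=\bigoplus_{v\in X}\mu_z(v)^{1/p}\,\Phi_v(z).$$
These are unit vectors, and the claim about supports follows from (a).

Let $\delta=\rho(z,z')$. Since $G(z)>0$, the required estimate is trivial if $\delta>1$, so assume $\delta\le1$. Nonzero vectors satisfy $\big\|\xi/\|\xi\|-\zeta/\|\zeta\|\big\|\le2\|\xi-\zeta\|/\|\xi\|$. Hence (b) and (c) give
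$$\|\Phi_v(z)-\Phi_v(z')\|_p\le16\delta\,\big(6\log(2L_v(z))\big)^{1/p}.$$
By (2), the vectors $\mu_z^{1/p}$ and $\mu_{z'}^{1/p}$ are at $\ell_p$ distance at most $e^{2\delta}-1\le7\delta$. Write $\mathbb E$ for expectation over $v$ with law $\mu_z$. The triangle inequality and the concavity of the logarithm yield
$$\|\Psi(z)-\Psi(z')\|_p\le7\delta+96\delta\,\big(\log(2\,\mathbb E L_v(z))\big)^{1/p}.\tag{3}$$

It remains to bound $\mathbb EL_v(z)$. Write $B=B_\rho(z,1)$, $Z=Z(z)$ and $Z'=\sum_ve^{-\rho(z,v)/2}$. By (2), $\mu_v(B)\ge e^{-2\rho(z,v)}|B|/(eZ)$. Since $\mathbb E\,e^{\rho(z,v)/2}=Z'/Z$, Jensen's inequality gives $\mathbb E\rho(z,v)\le2\ln(Z'/Z)$. Using $eZ\ge|B|$, we obtain
$$\mathbb E\ln\frac1{\mu_v(B)}\le4\ln\frac{Z'}Z+\ln\frac{eZ}{|B|}\le4\ln\frac{eZ'}{|B|}=4G(z).$$
Thus $\mathbb EL_v(z)\le1+6G(z)$, and (3) completes the proof. ∎

The last lemma sums these local constants over the scales.

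**Lemma 4.** *For $z\in X$ and $j\in\mathbb Z$ let*
$$H_j(z)=\frac32+\ln\frac{\sum_{v\in X}e^{-d(z,v)/2^{j+1}}}{|B_d(z,2^j)|}.$$
*Then $\sum_{j\in J}\log(2+12H_j(z))\le6|J|+16\ln n$ for every finite $J\subset\mathbb Z$.*

*Proof.* Put $a_i=\ln\big(|B_d(z,2^{i+1})|/|B_d(z,2^i)|\big)$. Then $a_i\ge0$ and $\sum_ia_i=\ln n$. Let $S_j=\sum_{t\ge0}(a_{j+t}-2^{t-3})_+$, so that $a_j+\dots+a_{j+t}\le S_j+2^{t-2}$. Splitting $X$ into dyadic annuli around $z$ gives
$$e^{H_j(z)-3/2}\le1+\sum_{t\ge0}e^{a_j+\dots+a_{j+t}-2^{t-1}}\le1+e^{S_j}\sum_{t\ge0}e^{-2^{t-2}}\le3e^{S_j}.$$
Hence $H_j(z)\le S_j+3$, and $\log(2+12H_j(z))\le6+\log(1+S_j)$.

The function $s\mapsto\log(1+s)$ is subadditive and at most $2\sqrt s$. The number of $t\ge0$ with $2^{t-3}<a_i$ is at most $\log(1+16a_i)\le8\sqrt{a_i}$. Therefore
$$\sum_j\log(1+S_j)\le\sum_i\sum_{t\ge0}\log\big(1+(a_i-2^{t-3})_+\big)\le\sum_i16a_i=16\ln n.\qquad∎$$

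*Proof of Theorem 1.* By Dvoretzky's theorem, every finite dimensional Euclidean space embeds in $\ell_p$ with distortion at most $2$. We may therefore assume $p\ge2$.

**(1)** We construct a separated forest at each scale. Choose a total order $\preceq$ on $X$ along which $f$ is nondecreasing. For $j\in\mathbb Z$, let $T_j(x)$ be the set of points joined to $x$ by a $(7\cdot2^j)$-chain inside $\{z:z\preceq x\}$. Condition 1 of Definition 2 is clear.

If $y\preceq x$ and $d(T_j(x),T_j(y))\le7\cdot2^j$, then concatenating chains shows that $y\in T_j(x)$. So unrelated points satisfy $d(T_j(x),T_j(y))>7\cdot2^j$. Moreover, $y\in T_j(x)$ implies $b(x,y)\le7\cdot2^j$. Thus
$$b(x,y)>7\cdot2^j\quad\Longrightarrow\quad x,y\text{ are unrelated in }T_j.\tag{4}$$

Replace by $0$ every distance which is at most $2^j/n$, and let $d_j$ be the resulting shortest path pseudometric. A simple path has fewer than $n$ steps, so $d-2^j\le d_j\le d$. Hence $T_j$ is a separated forest for $\rho_j=d_j/2^j$. The same inequalities show that the function $G$ associated with $\rho_j$ is at most $H_j$. Let $\Psi_j$ be the map given by Lemma 3.

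**(2)** For $x\ne y$, let $j(x,y)$ be the integer $j$ with $7\cdot2^j<b(x,y)\le14\cdot2^j$. Let $J_0$ be the finite set of these integers, and define
$$\phi=\bigoplus_{j\in J_0}2^j\Psi_j .$$
By (4), $\|\phi(x)-\phi(y)\|_p\ge2^{j(x,y)}\ge b(x,y)/14$.

For the upper bound put $\Delta=d(x,y)$, and divide the summands of $\phi(x)-\phi(y)$ into three groups.

- Those with $2^j<\Delta$ have total norm at most $4\Delta$.
- Those with $2^j\ge n\Delta$ vanish, because $\rho_j(x,y)=0$.
- At most $1+\log n$ remain. The $j$th has norm at most $103\Delta\,(\log(2+12H_j(x)))^{1/p}$.

Lemma 4 now gives
$$\|\phi(x)-\phi(y)\|_p\le4\Delta+103\Delta\,\big(6+6\log n+16\ln n\big)^{1/p}.$$
Applying Lemma 1 to $14\phi$, we find $r_p(X)\le C(\log n)^{1/p}$.

**(3)** For the bound in terms of $m$, regard $X$ as a subset of $\ell_\infty^n$. For each $\sigma\in f(X)$, each $j$, and each cluster $K$ of $X_\sigma$ at scale $2^{j+2}$, consider the $1$-Lipschitz function
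$$\psi_{\sigma,j,K}(z)=\min\{2^j,\ (2^{j+1}-d(z,K))_+\},\qquad z\in\ell^n_\infty .$$
Given $x\neq y$, take $\sigma=\max(f(x),f(y))$, the $j$ with $2^{j+2}<b(x,y)\le2^{j+3}$, and the cluster $K$ containing $x$. The corresponding function vanishes at $y$ and equals $2^j\ge b(x,y)/8$ at $x$. Let $\psi$ have one coordinate for each of the finitely many triples that arise in this way.

The function $\psi_{\sigma,j,K}$ is constant near $z$ unless $2^j\le d(z,K)\le2^{j+1}$. In that case every other cluster with the same $\sigma$ and $j$ is farther than $2^{j+1}$ from $z$, so $d(z,K)=d(z,X_\sigma)$. For given $z$ and $\sigma$, this leaves at most two pairs $(j,K)$.

Along a unit speed segment, the derivative of $\psi$ therefore has at most $2m$ nonzero coordinates almost everywhere, each of absolute value at most $1$. So $\psi$ is $(2m)^{1/p}$-Lipschitz, and Lemma 1 gives $r_p(X)\le8(2m)^{1/p}$. ∎

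*Remark 1.* By the Johnson–Lindenstrauss lemma [12], any $n$ Euclidean points embed with distortion $2$ in Euclidean dimension $O(\log n)$. The realization for $p=2$ can thus be taken in that dimension.

With the maximum norm, a slightly larger dimension allows constant distortion.

**Proposition 1.** *Every filtered metric space with $n$ points has a realization with distortion $O(1)$ in $\ell_\infty^N$, where $N=O(\log^2n\,\log\log n)$.*

*Proof.* For $j\in J_0$, apply Lemma 2 to $T_j$, $\rho_j$ and the uniform measure. Only $k\le1+\log n$ occur, so $|\mathcal I|\le n^2$. Choose vectors $e_i\in\{0,1\}^s$, $i\in\mathcal I$, such that for any index and any five or fewer others, there is a position where the first vector is $1$ and the others are $0$. Random vectors fail with probability at most $|\mathcal I|^6(1-2^{-6})^s$, so $s=O(\log n)$ suffices. Put
$$V_j(z)=\bigoplus_h\ \sum_{(k,K):\,h(k)=h}W_{k,K}(z)\,e_{k,K},$$
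where $h$ runs over the powers of $2$ up to $1+\log n$.

By the last step in the proof of Lemma 2, each inner sum has at most three nonzero terms. Hence $V_j$ has entries in $[0,3]$ and is $12$-Lipschitz for $\rho_j$. By (a), (b) and the choice of the $e_i$, it sends unrelated points to vectors at least $1/4$ apart.

Let $M=\lceil\log(14n^2)\rceil$. For each residue class modulo $M$, add up the maps $2^jV_j$ with $j\in J_0$ in that class. Let $\phi$ be the direct sum of these $M$ maps. It has the stated dimension.

Fix $x\ne y$ and put $\Delta=d(x,y)$. Within one class, the terms with $2^j<\Delta$ contribute at most $6\Delta$ to $\phi(x)-\phi(y)$, and those with $2^j\ge n\Delta$ contribute nothing. At most one term remains, and it contributes at most $12\Delta$. So $\phi$ is $18$-Lipschitz.

Now consider the class of $j=j(x,y)$. Since $\Delta\le n\,b(x,y)\le14n2^j$, we have $2^{j+M}\ge n\Delta$, so the higher terms contribute nothing. The lower terms contribute at most $6\cdot2^{j-M}<2^j/8$. By (4), the $j$th term contributes at least $2^j/4$. Hence $\|\phi(x)-\phi(y)\|_\infty\ge b(x,y)/112$, and Lemma 1 applies to $112\phi$. ∎

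## 4 Optimality of the Distortion

A realization may stretch individual distances enormously, as happens when Example 1 is applied to a long cycle. What it does control is the size of an isolated cluster.

**Lemma 5.** *Let $\phi$ be a realization with distortion $D$. Suppose that any two points of $P\subseteq X_\sigma$ are joined by an $\eta$-chain in $P$, and that $d(P,X_\sigma\setminus P)>D\eta$. Then $\operatorname{diam}\phi(P)\le(|P|-1)D\eta$.*

*Proof.* For $x,y\in P$ we have $u_\sigma^\phi(x,y)\le D\eta$. So some sequence of distinct points of $X_\sigma$, leading from $x$ to $y$, is mapped to a $D\eta$-chain. Each point $z$ of this sequence has $u_\sigma(x,z)\le u^\phi_\sigma(x,z)\le D\eta$, and hence lies in $P$. There are therefore at most $|P|-1$ steps. ∎

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $m\ge1$ there is a filtered metric space $X$, with at most $n$ points and at most $m$ filter values, such that for every $1<p<\infty$*
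$$r_p(X)\ge c\,\big(\kappa\min(m,\log n)\big)^{1/q},\qquad\kappa=\min(1,p-1).$$

*Proof.* **(1)** Fix $k\ge1$ and put $N=k+1$. Let $\Gamma_0$ be a single edge. Obtain $\Gamma_i$ from $\Gamma_{i-1}$ by replacing each edge $xy$ with the six edges
$$xx',\quad x'v,\quad vy',\quad x'v',\quad v'y',\quad y'y,$$
where $x',y',v,v'$ are new vertices. Give the edges of $\Gamma_i$ length $4^{k-i}$. The vertex sets $V_0\subset\dots\subset V_k$ are then isometrically nested, and $\mathrm{sep}(V_i)=4^{k-i}$.

The graph $\Gamma_k$ has $6^k$ edges of length $1$ and maximum degree $3$. It is bipartite, one side consisting of the vertices $x',y'$ added at the last step. By König's edge coloring theorem, its edges split into three matchings $M_1,M_2,M_3$. Subdivide each edge of $M_t$ into $N^t$ equal pieces, and let $X$ be the resulting vertex set with the path metric.

Let $f=i$ on the vertices which first appear in $V_i$, and $f=k+t$ on the points added to the edges of $M_t$. Then $X$ has $k+4$ filter values, and $|X|\le6^k(N^3+1)\le54^k$. Let $\phi:X\to\ell_p$ be a realization with distortion $D$. We claim that
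$$D\ge\tfrac14(\kappa k)^{1/q}.\tag{5}$$
In proving this we may assume $D<N$.

**(2)** Let $xy$ be an edge in $M_t$, let $P$ be the set of the $N^t+1$ points on it, and let $\sigma=k+t$. The adjacent edges belong to the other two matchings. On each of them, the points of $X_\sigma$ are spaced at least $N^{1-t}$ apart. Hence
$$d(P,X_\sigma\setminus P)\ge N^{1-t}>DN^{-t}.$$
Lemma 5 with $\eta=N^{-t}$ gives $\|\phi(x)-\phi(y)\|\le D$.

**(3)** Let $\Lambda_i$ be the maximum of $\|\phi(x)-\phi(y)\|/4^{k-i}$ over the edges $xy$ of $\Gamma_i$. We have just shown that $\Lambda_k\le D$. We use the inequality
$$\|\xi\|^q+\kappa\|\zeta\|^q\le\tfrac12\big(\|\xi+\zeta\|^q+\|\xi-\zeta\|^q\big),\qquad\xi,\zeta\in\ell_p.\tag{6}$$
For $p\ge2$ this is Clarkson's inequality, and for $1<p\le2$ see [2].

Take an edge $xy$ of $\Gamma_{i-1}$ which attains $\Lambda_{i-1}$. Let $v,v'\in V_i$ be its two middle vertices, and put $s=4^{k-i}$. Since $X_i=V_i$,
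$$\|\phi(v)-\phi(v')\|\ge u_i^\phi(v,v')\ge u_i(v,v')\ge s.$$
After exchanging $v$ and $v'$ if necessary, the vector $\zeta=\phi(v)-\frac12(\phi(x)+\phi(y))$ has norm at least $s/2$. The vector $\xi=\frac12(\phi(y)-\phi(x))$ has norm $2s\Lambda_{i-1}$. Both $\xi+\zeta=\phi(v)-\phi(x)$ and $\xi-\zeta=\phi(y)-\phi(v)$ have norm at most $2s\Lambda_i$. So (6) yields
$$\Lambda_i^q\ge\Lambda_{i-1}^q+\kappa\,4^{-q}.$$
Summing over $i=1,\dots,k$ proves (5).

**(4)** Take $k=\min(m-4,\lfloor\log_{54}n\rfloor)$. If $k\ge1$, then $k\ge\min(m,\log n)/12$, and the theorem follows from (5). Otherwise $\min(m,\log n)<6$, and two points with a constant filter suffice, since $r_p\ge1$ always. ∎

*Remark 2.* The filter can be made to come from a density estimate. Replace each point $x$ of the space above by $k+4-f(x)$ copies at a small mutual distance $\eta$, keeping the filter and all other distances. Then $|B_d(z,\eta)|=k+4-f(z)$, so the sublevel sets of $f$ are the superlevel sets of the ball counting estimator.

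Consider a realization of the new space with distortion $D<N$. By Lemma 5, the copies of each point have an image of diameter at most $(k+3)D\eta$. For $\eta$ small enough, keeping one copy of each point therefore gives a realization of $X$ with distortion at most $2D$. So (5) holds with $1/8$ in place of $1/4$, and the number of points is still $2^{O(k)}$.

*Remark 3.* We have not determined the optimal distortion for $p=1$, where only the upper bound $O(\sqrt{\log n})$ is proved here. Nor do we know the optimal dimension in Proposition 1. By John's theorem, an $N$-dimensional normed space embeds in Euclidean space with distortion $\sqrt N$. Theorem 2 thus shows that constant distortion requires dimension $\Omega(\log n)$ in any norm.

## 5 Clustering with Two Filters

For a filter $f:X\to\mathbb R^2$ and $\sigma\in\mathbb R^2$, define $X_\sigma$ using the coordinatewise order. Definition 1 and Lemma 5 apply without change. The clusters at a fixed scale need no longer form a forest, and in fact the clustering can encode an arbitrary metric.

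**Theorem 3.** *Let $(Y,d_Y)$ be a metric space with $N\ge2$ points, and let $D\ge1$. There is a space $X$ with $N(N-1)$ points and a filter $f:X\to\mathbb R^2$ such that, if $X$ has a realization with distortion $D$ in a normed space $E$, then $Y$ embeds in $E$ with distortion at most $4D$. Consequently, the worst case Euclidean distortion for $n$ points and two filters is of order $\log n$.*

*Proof.* Let $X$ be the set of ordered pairs $(y,y')$ of distinct points of $Y$, and let $\eta=\mathrm{sep}(Y)/(4ND)$. For distinct elements of $X$ put
$$d\big((y,y'),(z,z')\big)=d_Y(y,z)+\eta .$$
This is a metric. Number the unordered pairs in $Y$, and set $f(y,y')=(t,-t)$, where $t$ is the number of $\{y,y'\}$.

Let $\phi:X\to E$ be a realization with distortion $D$. The set $X_{(t,-t)}$ consists of just the two points $(y,y')$ and $(y',y)$. Hence
$$d_Y(y,y')\le\|\phi(y,y')-\phi(y',y)\|\le D\,(d_Y(y,y')+\eta).$$
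Let $P_y$ be the set of pairs with first entry $y$. Lemma 5, applied at a level where $X_\sigma=X$, gives $\operatorname{diam}\phi(P_y)\le\mathrm{sep}(Y)/4$. Choosing any $\psi(y)\in\phi(P_y)$, we obtain
$$\tfrac12d_Y(y,y')\le\|\psi(y)-\psi(y')\|\le2D\,d_Y(y,y').$$

This proves the first assertion. For the second, take $Y$ to be an expander, which requires Euclidean distortion $\Omega(\log N)$ by [17]. The matching upper bound is Bourgain's theorem [4]. ∎

*Remark 4.* Matoušek [18] proved that for every fixed distortion there is $\gamma>0$ such that, for large $N$, some $N$-point metric space requires a normed space of dimension at least $N^\gamma$. By Theorem 3, the polylogarithmic dimension of Proposition 1 is therefore also impossible with two filters.
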